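# On the VC Dimension of a Union of Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the largest possible VC dimension of a union of $k$ hypothesis classes, each of VC dimension at most $d$. For two classes, the answer is $2d+1$. For more classes, a counting argument gives $2d+O(\sqrt{d\log k}+\log k)$, while the classical constructions, which use Hamming balls, cannot exceed $2d+O(\sqrt k)$. We show that the counting bound is essentially the right one. Five classes already have a union of VC dimension $2d+\Omega(\sqrt{d/\log d})$, so no bound of the form $2d+f(k)$ holds. We then prove that the answer is $2d+\Theta(\sqrt{d\log k}+\log k)$ whenever $k$ is at least any fixed iterated logarithm of $d$. We further show that it is $2d+(2+o(1))\sqrt{d\ln k}$ when $\ln\ln d\ll\ln k\ll d$. The cases of three and four classes remain open, as does an iterated-logarithmic factor for fixed $k\geq5$.

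## 1 INTRODUCTION

In binary classification, the number of examples needed to learn a hypothesis class is governed by its VC dimension. Classes are often assembled from simpler ones, so it is important to know how this dimension behaves under basic operations. In this work, we study the most basic of these: taking the union of $k$ classes over a common domain.

Unions arise whenever a learner selects among several models. For instance, a learner that tries $k$ feature representations, and keeps the classifier with the smallest training error, runs ERM over a union of $k$ classes. The same question can be read in reverse. Suppose that a teacher provides $\log_2k$ bits of advice about the target before training starts. The advice splits the class into $k$ parts, and we ask how small the VC dimension of all the parts can be made.

If two classes have VC dimension $d$, their union has VC dimension at most $2d+1$, and this is attained. For any fixed number of classes the leading term is still $2d$, so the quantity to determine is the *excess* over $2d$. Here the known bounds are far apart. Counting labelings bounds the excess by $O(\sqrt{d\log k}+\log k)$. Covering the Boolean cube by Hamming balls gives an excess of order at most $\sqrt k$, regardless of $d$. To our knowledge, it was not known whether the excess is bounded by a function of $k$ alone, as it is for two classes.

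We show that it is not. We first construct five classes with an excess of order $\sqrt{d/\log d}$. Obtaining this excess with Hamming balls requires $\Omega(d/\log d)$ balls. Thereafter, we apply the construction at several scales. Each scale costs two classes, and replaces the logarithm in the bound by its own logarithm. This determines the excess up to a constant factor as soon as $k$ exceeds a fixed iterated logarithm of $d$. Lastly, we show that even the constant in the counting bound is correct when $k$ is larger than every power of $\log d$ and subexponential in $d$.

## 2 RELATED WORK

The bound $\mathrm{VC}(\mathcal H_1\cup\mathcal H_2)\le \mathrm{VC}(\mathcal H_1)+\mathrm{VC}(\mathcal H_2)+1$ is classical (Dudley, 1999, Chapter 4). In Sharoni and Sabato (2023, Lemma 4.3), it is proved together with a matching example of two complementary Hamming balls, which we use in Lemma 3.1. For $k$ classes, the upper bounds that we know of all follow from the lemma of Sauer (1972); see, for instance, Shalev-Shwartz and Ben-David (2014, Chapter 6, Exercise 11).

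A Hamming ball of radius $d$ has VC dimension $d$, so every covering code (Cohen et al., 1997) gives a lower bound. Random codes match the counting bound on the excess up to a constant factor when $k\ge d^{1+\Omega(1)}$. For $k\le d$, Hadamard matrices give an excess of order $\sqrt k$, as in Olson and Spencer (1978). In Spencer (1985), it is shown that for any $k$ sign vectors there is a sign vector whose inner product with each of them is $O(\sqrt k)$ in absolute value. Thus, no choice of balls does better.

A different operation, the $k$-fold union, forms the pointwise OR of $k$ hypotheses. Its VC dimension is studied in Blumer et al. (1989), Eisenstat and Angluin (2007), van der Vaart and Wellner (2009) and Csikós et al. (2019). These results do not determine the excess studied here.

Our proofs use several standard tools: small four-wise independent families (Alon et al., 1986), the fourth moment method (Berger, 1997), and the sign-switching argument for the Gale–Berlekamp game (Brown and Spencer, 1971). The labeling used in Lemma 4.2 reflects the excursions of a walk, in the manner of the Lévy transform.

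## 3 PRELIMINARIES AND SETTING

We use the labels $\pm1$. A class $\mathcal H\subseteq\{\pm1\}^{\mathcal X}$ *shatters* $T\subseteq \mathcal X$ if it induces every labeling of $T$, and $\mathrm{VC}(\mathcal H)$ is the largest size of a shattered set. For integers $k\ge2$ and $d\ge1$, define the excess
$$\Delta(k,d):=\max\{\mathrm{VC}(\mathcal H_1\cup\dots\cup\mathcal H_k)\mid \mathrm{VC}(\mathcal H_i)\le d\text{ for all }i\}-2d .$$
Equivalently, $2d+\Delta(k,d)$ is the largest $n$ such that the cube $Q_n:=\{\pm1\}^n$ is a union of $k$ classes of VC dimension at most $d$. The excess is non-decreasing in $k$. The following bounds are standard.

**Lemma 3.1.** $\lfloor\log_2k\rfloor\le\Delta(k,d)\le2\sqrt{d\ln k}+2\ln k$.

*Proof.* Let $s=\lfloor\log_2k\rfloor$. Two complementary balls of radius $d$ cover $Q_{2d+1}$. Combining each of them with each fixed labeling of $s-1$ further points covers $Q_{2d+s}$ by $2^s$ classes of VC dimension $d$.

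For the upper bound, let $n=2d+\Delta$. By Sauer's lemma and Hoeffding's inequality,
$$1\le k2^{-n}\sum_{i\le d}\binom ni\le k e^{-\Delta^2/(2n)}.$$
Hence $\Delta^2\le4d\ln k+2\Delta\ln k$, which gives the claim. ∎

We now set up the notation for the constructions. For $y\in\mathbb R^n$ and $J\subseteq[n]$, denote
$$y(J):=\sum_{i\in J}y_i,\qquad \|y\|_J:=\sum_{i\in J}|y_i|,\qquad S_\tau(y):=\sum_{i\le\tau}y_i\quad(0\le\tau\le n).$$
Whenever a set $T\subseteq[n]$ is under discussion, $\chi\in Q_n$ is the vector that equals $+1$ exactly on $T$, and $Z_\tau:=S_\tau(\chi)$.

Each construction has an integer parameter $u\ge0$. We call $T$ *large* if $|T|\ge(n-u)/2$, that is, if $Z_n\ge-u$. We call a class $\mathcal H\subseteq Q_n$ *deficient* if it shatters no large set. This property is preserved by negating all labels. If $n\le2d+u$, then deficient classes have VC dimension at most $d$. Therefore,
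$$n\le 2d+u\ \text{ and }\ Q_n\text{ is a union of }k\text{ deficient classes}\quad\Longrightarrow\quad\Delta(k,d)\ge n-2d.\tag{1}$$
For $g\in Q_n$, the ball $B_g:=\{y\mid\langle g,y\rangle>u\}$ is deficient: if $y=-g$ on a large set $T$, then $\langle g,y\rangle\le n-2|T|\le u$.

We will repeatedly use the following observation. If $y\in Q_n$ has a constant label $\sigma\in\{\pm1\}$ on $T\cap J$, then $\sigma y_i\ge\chi_i$ for all $i\in J$. Hence
$$0\le\|y-\sigma\chi\|_J=\sigma y(J)-\chi(J).\tag{2}$$
Thus, if $y$ and $\chi$ are both nearly balanced on $J$, the labels on $T\cap J$ almost determine the other labels in $J$.

Given a partition of $[n]$ into *blocks* and a sign $\sigma_J$ for each block $J$, let $\sigma y$ be the vector obtained by multiplying each block of $y$ by its sign. We say that $y$ *agrees with $\sigma$ on $T$* if $y_i=\sigma_J$ for all $J$ and all $i\in T\cap J$. If in addition $T$ is large, summing Eq. (2) over the blocks gives
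$$\|y-\sigma\chi\|_1\le u+\sum_J\sigma_J\,y(J).\tag{3}$$

Finally, we use the finite class lemma of Massart (2000). It implies that for a finite non-empty $V\subseteq[-A,A]^L$ there is $\sigma\in\{\pm1\}^L$ such that
$$\max_{v\in V}\ \langle\sigma,v\rangle/L\le A\sqrt{2\ln|V|/L}.\tag{4}$$

## 4 UNIONS OF FIVE CLASSES

Can $\Delta(k,d)$ be bounded by a function of $k$? This holds for $k=2$, and it holds for every $k$ if the classes are balls. The following theorem shows that it fails in general.

**Theorem 4.1.** *There is a universal constant $c>0$ such that $\Delta(5,d)\ge c\sqrt{d/\ln d}$ for all $d\ge2$.*

Together with Lemma 3.1, this gives $\Delta(k,d)=d^{1/2-o(1)}$ for every fixed $k\ge5$. The proof requires two lemmas. The first shows that two deficient classes suffice to cover all the labelings that have a large prefix sum.

**Lemma 4.2.** *Let $M(y):=\max_{0\le\tau\le n}S_\tau(y)$. For each $e\in\{0,1\}$, the class $\{y\in Q_n\mid M(y)>u,\ M(y)\equiv e \pmod 2\}$ is deficient.*

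*Proof.* Let $T$ be large, and choose $r\in\{-u,-u-1\}$ with $r\not\equiv e\pmod 2$. Call $i\in[n]$ *high* if $Z_{i-1},Z_i\ge r$, and *low* otherwise. Label the high elements of $T$ by $-1$ and its low elements by $+1$. Assume that some $y$ in the class induces this labeling. Then $y_i\le-\chi_i$ for every high $i$, and $y_i\ge\chi_i$ for every low $i$.

Let $\tau$ satisfy $S_\tau(y)=M(y)$. Since $Z_\tau\equiv\tau\equiv S_\tau(y)\equiv e\pmod2$, we have $Z_\tau\ne r$. There are three cases.

- Suppose that $Z_\tau<r$. Since $Z_n\ge r$, there is a first $\tau'>\tau$ with $Z_{\tau'}=r$. All indices in $(\tau,\tau']$ are low, so $S_{\tau'}(y)-S_\tau(y)\ge r-Z_\tau>0$.
- Suppose that $Z_\tau>r$ and that $Z_{\tau'}=r$ for some $\tau'<\tau$. Take the last such $\tau'$. All indices in $(\tau',\tau]$ are high, so $S_\tau(y)-S_{\tau'}(y)\le r-Z_\tau<0$.
- Otherwise, $Z_0,\dots,Z_\tau>r$. All indices up to $\tau$ are high, so $M(y)\le-Z_\tau\le-r-1\le u$.

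The first two cases contradict the choice of $\tau$, and the third contradicts $M(y)>u$. ∎

The second lemma provides a score that is stable under small changes to a labeling, but can always be moved substantially by flipping whole blocks. We define it in the generality needed in Section 5.

For $b\ge1$, fix a multiset $G_b\subseteq\{\pm1\}^b$ of size at most $(2b)^4$ whose uniform element has four-wise independent uniform coordinates. To obtain one, take a field of characteristic two with between $b$ and $2b$ elements. Evaluate all polynomials of degree at most three at $b$ distinct points, and apply a balanced map from the field to $\{\pm1\}$.

Let $\psi(t):=\max(-1,\min(1,t))$. For a partition $\mathcal P$ into sets of size $m$, define the *imbalance*
$$\nu_{\mathcal P}(y):=\frac1{|\mathcal P|}\sum_{I\in\mathcal P}\min\Big(1,\frac{|y(I)|}{\sqrt m}\Big).$$
Suppose that the coordinates are partitioned into $L$ blocks, and each block is partitioned into $b$ *cells* of size $m$. For a block $J$, let $\rho_J(y)\in[-1,1]^b$ list the values $\psi(y(I)/\sqrt m)$ for the cells $I\subseteq J$. Define the *score*
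$$\Phi(y):=\max_{g\in G_b}\ \frac1L\sum_J\psi\Big(\frac{\langle g,\rho_J(y)\rangle}{\sqrt b}\Big).$$

**Lemma 4.3.** *Let $\nu$ be the imbalance of the partition into cells. For all labelings $y,z$:*

*(a) $|\Phi(y)-\Phi(z)|\le\frac1L\sum_J\min\big(2,\|y-z\|_J/\sqrt{bm}\big)$.*

*(b) There are block signs $\sigma^+$ such that $\Phi(\sigma^+z)\ge\nu(z)/4$.*

*(c) There are block signs $\sigma^-$ such that $\Phi(\sigma^-z)\le\sqrt{8\ln(2b)/L}$.*

*Proof.* Part (a) holds since $\psi$ is 1-Lipschitz with range $[-1,1]$, and $\|\rho_J(y)-\rho_J(z)\|_1\le\|y-z\|_J/\sqrt m$.

Denote $a_{g,J}:=\psi(\langle g,\rho_J(z)\rangle/\sqrt b)$. Since $\psi$ is odd, $\Phi(\sigma z)=\max_g\frac1L\sum_J\sigma_Ja_{g,J}$. Part (c) now follows from Eq. (4).

For part (b), let $0<\|v\|_2\le1$, and let $\xi:=|\langle g,v\rangle|/\|v\|_2$ for a uniform $g\in G_b$. Four-wise independence gives $\mathbb E\xi^2=1$ and $\mathbb E\xi^4\le3$. Since $\min(1,\xi)\ge\xi^2-\xi^4/4$,
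$$\mathbb E\min(1,|\langle g,v\rangle|)\ge\|v\|_2\,\mathbb E\min(1,\xi)\ge\|v\|_2/4 .$$
The resulting bound also holds for $v=0$. Apply it to $v=\rho_J(z)/\sqrt b$, which satisfies $\|\rho_J(z)\|_1/b\le\|v\|_2\le1$. Averaging over the blocks, some $g$ has $\frac1L\sum_J|a_{g,J}|\ge\nu(z)/4$. Choose $\sigma^+_J$ so that $\sigma^+_Ja_{g,J}=|a_{g,J}|$. ∎

We can now construct the five classes.

*Proof of Theorem 4.1.* Since $\Delta(5,d)\ge1$, we may assume that $d$ is sufficiently large. Set
$$L:=\lceil512\ln(2d)\rceil,\qquad u:=\Big\lfloor\tfrac1{400}\sqrt{d/L}\Big\rfloor,\qquad b:=\Big\lfloor\frac{2d+u}{2L}\Big\rfloor,\qquad n:=2Lb .$$
For large $d$ we have $u\ge4L$, so $2d+u/2\le n\le2d+u$ and $d/L\le b\le d$. By Eq. (1), it suffices to cover $Q_n$ by five deficient classes.

Three of the classes are the negations of the two classes of Lemma 4.2, and the ball $\{y\mid S_n(y)>u\}$. They cover every labeling outside
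$$E:=\{y\mid S_n(y)\le u,\ \ S_\tau(y)\ge-u\text{ for all }\tau\}.$$
Let $E_1$ consist of the $y\in E$ with $S_\tau(y)>3u$ for some $\tau\le n/2$. Let $E_2$ consist of the $y\in E$ with $S_\tau(y)>3u$ for some $\tau\ge n/2$. Denote $E_0:=E\setminus(E_1\cup E_2)$.

Partition $[n]$ into $2L$ consecutive blocks of length $b$, with cells of size one. Let $\Phi_1$ and $\Phi_2$ be the scores of the first $L$ blocks and of the last $L$ blocks, and let $F:=\Phi_1+\Phi_2$. The remaining two classes are
$$\mathcal H_4:=E_1\cup\{y\in E_0\mid F(y)\bmod\tfrac18\in[0,\tfrac1{16})\},$$
$$\mathcal H_5:=E_2\cup\{y\in E_0\mid F(y)\bmod\tfrac18\in[\tfrac1{16},\tfrac18)\}.$$
They cover $E$. Assume for contradiction that one of them shatters a large set $T$.

First, we show that $T$ is evenly spread. Some $y\in E$ equals $+1$ on $T$. By Eq. (2), $\|y-\chi\|_1=S_n(y)-Z_n\le2u$, so $Z_\tau\ge S_\tau(y)-2u\ge-3u$. Some $y'\in E$ equals $-1$ on $T$, so $Z_\tau\le-S_\tau(y')\le u$. Thus,
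$$-3u\le Z_\tau\le u\quad\text{for all }\tau.\tag{5}$$

Next, we show that either half controls $F$ modulo $1/8$. With cells of size one, the imbalance is always $1$. By Lemma 4.3, the signs of one half can be chosen to make its score on $\sigma\chi$ at least $1/4$, and can also be chosen to make it at most $1/8$. Move from one choice to the other by flipping one block at a time. Each flip changes the score by at most $2/L$, so every value in $[1/8,1/4]$ is approached within $2/L$. Hence, for any fixed signs on one half, the signs on the other half can bring $F(\sigma\chi)$ within $2/L$ of any prescribed value modulo $1/8$.

Moreover, suppose that $y\in E_0$ agrees with $\sigma$ on $T$. Its prefix sums lie in $[-u,3u]$, so $|y(J)|\le4u$ for every block. By Eq. (3), $\|y-\sigma\chi\|_1\le9Lu$. By Lemma 4.3(a),
$$|F(y)-F(\sigma\chi)|\le\frac{9u}{\sqrt b}\le\frac9{400}<\frac1{32}-\frac2L.\tag{6}$$

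Lastly, we exhibit a missing labeling for each class.

- For $\mathcal H_4$, take $\sigma=-1$ on the first half. Choose the signs on the second half so that $F(\sigma\chi)$ is within $2/L$ of $3/32$ modulo $1/8$. Suppose that $y\in\mathcal H_4$ agrees with $\sigma$ on $T$. For $\tau\le n/2$, Eqs. (2) and (5) give $S_\tau(y)\le-Z_\tau\le3u$. Hence $y\notin E_1$, so $y\in E_0$. By Eq. (6), $F(y)\bmod\frac18\in(\frac1{16},\frac18)$, contradicting $y\in\mathcal H_4$.
- For $\mathcal H_5$, take $\sigma=+1$ on the second half. Choose the signs on the first half so that $F(\sigma\chi)$ is within $2/L$ of $1/32$ modulo $1/8$. Suppose that $y\in\mathcal H_5$ agrees with $\sigma$ on $T$. For $\tau\ge n/2$, we have $S_n(y)-S_\tau(y)\ge Z_n-Z_\tau\ge-2u$, so $S_\tau(y)\le3u$. Hence $y\notin E_2$, so $y\in E_0$. By Eq. (6), $F(y)\bmod\frac18\in(0,\frac1{16})$, contradicting $y\in\mathcal H_5$.

We conclude that all five classes are deficient, so $\Delta(5,d)\ge u/2$. ∎

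## 5 TIGHTNESS OF THE COUNTING BOUND

We next study how quickly the excess approaches the upper bound of Lemma 3.1 as classes are added. Define the iterated logarithms of $d$ by $\lambda_0:=d$ and $\lambda_{i+1}:=\max(1,\ln\lambda_i)$. The first theorem concerns a bounded number of classes.

**Theorem 5.1.** *There is a universal constant $c>0$ such that for all $d,\ell\ge1$,*
$$\Delta(2\ell+4,d)\ge c^\ell\sqrt{d/\lambda_\ell}.$$

The main step is to show that two classes cover the labelings that are imbalanced at one scale and much less imbalanced at a coarser scale. The coarser partition needs only logarithmically many blocks.

**Lemma 5.2.** *Partition $[n]$ into $L$ blocks, each made of $b$ cells of size $m$. Let $\nu$ and $\nu'$ be the imbalances of the cells and of the blocks, respectively. Let $\eta>0$ satisfy $L\ge8\ln(2b)/\eta^2$ and $u\le\eta\sqrt{nL}/2$. Then*
$$D:=\{y\mid S_n(y)\le u,\ \ \nu(y)\ge64\eta,\ \ \nu'(y)\le\eta\}$$
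*is a union of two deficient classes.*

*Proof.* The classes are $\{y\in D\mid\Phi(y)\le7\eta\}$ and $\{y\in D\mid\Phi(y)>7\eta\}$. Assume that one of them shatters a large set $T$.

Some $y^+\in D$ equals $+1$ on $T$, and by Eq. (2), $\|y^+-\chi\|_1\le2u$. For any partition $\mathcal P$ into sets of equal size,
$$|\nu_{\mathcal P}(y^+)-\nu_{\mathcal P}(\chi)|\le\frac{\|y^+-\chi\|_1}{\sqrt{n|\mathcal P|}}.$$
Both of our partitions have at least $L$ parts. Therefore, $\nu(\chi)\ge63\eta$ and $\nu'(\chi)\le2\eta$.

Now let $y\in D$ agree with some $\sigma$ on $T$. By Eq. (2), $\|y-\sigma\chi\|_J\le|y(J)|+|\chi(J)|$. For $\alpha,\beta\geq 0$ we have $\min(2,\alpha+\beta)\le2\min(1,\alpha)+2\min(1,\beta)$. Hence Lemma 4.3(a) gives
$$|\Phi(y)-\Phi(\sigma\chi)|\le2\nu'(y)+2\nu'(\chi)\le6\eta.$$
Apply Lemma 4.3 with $z=\chi$. If $\sigma=\sigma^+$, then $\Phi(y)\ge63\eta/4-6\eta>7\eta$, so the first class misses this labeling of $T$. If $\sigma=\sigma^-$, then $\Phi(y)\le\eta+6\eta$, so the second class misses this labeling. Both cases contradict the assumption. ∎

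The next lemma chains $\ell$ applications of Lemma 5.2. Its proof is provided in Appendix A.1.

**Lemma 5.3.** *Let $d,\ell\ge1$, let $w\ge1$ be real, and set $K:=2^{20\ell}$ and $\theta:=64^{-\ell}$. For $i\in[\ell]$, let $L_i$ be the smallest power of two that is at least $K\max(\lambda_i,w)$. Suppose that $2L_1\le u\le\theta\sqrt{dL_\ell}/2$, and let $n$ be the largest multiple of $L_1$ that is at most $2d+u$. Let $\mathcal P$ be the partition of $[n]$ into $L_\ell$ equal intervals. Then $n\ge2d+u/2$, and*
$$\{y\in Q_n\mid S_n(y)\le u,\ \ \nu_{\mathcal P}(y)\le\theta\}$$
*is covered by $2\ell$ deficient classes.*

*Proof of Theorem 5.1.* Use the notation of Lemma 5.3, with $w:=1$ and $u:=\lfloor\theta\sqrt{d/L_\ell}/2\rfloor$. Note that $L_i\le2K\lambda_i$.

If $u<2L_1$, then $\sqrt d\le4\theta^{-1}L_1^{3/2}\le2^{O(\ell)}\lambda_1^{3/2}$. Since $\lambda_1^{3/2}=O(d^{1/4})$, we get $d\le2^{O(\ell)}$, and the claim follows from $\Delta\ge1$.

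Otherwise, the lemma applies. The two classes of Lemma 4.2 and their negations cover every $y$ with $\max_\tau|S_\tau(y)|>u$. Any other $y$ has $S_n(y)\le u$, and $|y(J)|\le2u\le\theta\sqrt{n/L_\ell}$ for all $J\in\mathcal P$. Hence $\nu_{\mathcal P}(y)\le\theta$. Thus, $2\ell+4$ deficient classes cover $Q_n$. By Eq. (1), $\Delta(2\ell+4,d)\ge u/2\ge2^{-O(\ell)}\sqrt{d/\lambda_\ell}$. ∎

When $k$ grows with $d$, even very slowly, we can afford a separate ball for each sign pattern on the coarsest partition. This leads to a lower bound that matches Lemma 3.1. It is proved in Appendix A.2.

**Theorem 5.4.** *There is a universal constant $c>0$ such that for all $d\ge1$, $j\ge0$ and $k\ge\max(2j+8,\lambda_j)$,*
$$c^{j+1}\big(\sqrt{d\ln k}+\ln k\big)\le\Delta(k,d)\le2\big(\sqrt{d\ln k}+\ln k\big).$$

For every fixed $j$, this determines the excess up to a constant factor. Taking $j=\log^*d$, the first index with $\lambda_j=1$, determines it up to a factor of $2^{O(1+\log^*d)}$ for all $k\ge2\log^*d+8$.

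Lemma 5.2 loses a constant factor at each scale. With polylogarithmically many classes this loss can be avoided, and the counting bound becomes asymptotically exact.

**Theorem 5.5.** *Let $d\to\infty$, and let $k=k(d)$ satisfy $\ln k/\ln\ln d\to\infty$ and $\ln k=o(d)$. Then*
$$\Delta(k,d)=(2+o(1))\sqrt{d\ln k}.$$

The proof is given in Appendix A.3.

## 6 DISCUSSION

The formula $2d+1$ for two classes does not indicate the behavior of larger unions. From five classes on, the excess is $\sqrt{d\log k}+\log k$ up to lower-order factors, so the counting argument based on Sauer's lemma cannot be substantially improved. For small $k$, this requires classes that are very different from Hamming balls, although balls attain equality in Sauer's lemma. Our statements are worst-case and asymptotic, and we did not optimize the constants.

Two questions are left open. First, we do not know whether $\Delta(3,d)$ and $\Delta(4,d)$ are bounded. Second, for fixed $k\ge5$ our bounds differ by the square root of an iterated logarithm, and we do not know whether some fixed number of classes achieves an excess of order exactly $\sqrt d$.

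## A DEFERRED PROOFS

Appendix A.1 proves Lemma 5.3, Appendix A.2 proves Theorem 5.4, and Appendix A.3 proves Theorem 5.5.

### A.1 Proof Of The Multi-Scale Lemma

*Proof of Lemma 5.3.* We have $n>2d+u-L_1\ge2d+u/2$. The $L_i$ are non-increasing powers of two. Thus $u^2\le dL_1/4\le du/8$, so $n\le3d$.

Let $L_0:=n$. For $0\le i\le\ell$, let $\nu_i$ be the imbalance of the partition of $[n]$ into $L_i$ equal intervals. These partitions are nested. For $i\in[\ell]$, we verify the conditions of Lemma 5.2 with partition $i-1$ as the cells, partition $i$ as the blocks, and $\eta=64^{-i}$.

The condition on $u$ holds since $\eta\ge\theta$, $n\ge d$ and $L_i\ge L_\ell$. For the other condition, $b\le L_{i-1}\le2K\max(\lambda_{i-1},w)$, including when $i=1$. Hence
$$\ln(2b)\le\ln(4K)+\max(\lambda_i,w)\le17\ell\max(\lambda_i,w).$$
Since $8\cdot64^{2\ell}\cdot17\ell\le K$, it follows that $8\ln(2b)/\eta^2\le L_i$.

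Now let $S_n(y)\le u$ and $\nu_\ell(y)\le64^{-\ell}$. Let $i\ge1$ be the first index with $\nu_i(y)\le64^{-i}$. Then $\nu_{i-1}(y)\ge64^{-(i-1)}$, by minimality if $i>1$, and since $\nu_0(y)=1$ if $i=1$. Thus, $y$ belongs to one of the two classes of level $i$. ∎

### A.2 Proof Of The Matching Lower Bound

*Proof of Theorem 5.4.* Let $s:=\lfloor\log_2k\rfloor$, $\ell:=j+2$ and $K:=2^{20\ell}$. Lemma 3.1 gives the upper bound, and also $\Delta(k,d)\ge s$. It therefore suffices to prove
$$\Delta(k,d)\ge2^{-O(\ell)}\sqrt{ds}.\tag{7}$$
Since $\lambda_j\le k$, we have $\lambda_\ell\le\ln(2s)\le2\sqrt s$.

First, suppose that $s<4K\lambda_\ell$. Then $s<64K^2$, so both $s$ and $\lambda_\ell$ are at most $2^{O(\ell)}$. Since $k\ge2\ell+4$, Theorem 5.1 gives Eq. (7).

Otherwise, use the notation of Lemma 5.3 with $w:=s/(4K)\ge\lambda_\ell$ and $u:=\lfloor\theta\sqrt{dL_\ell}/2\rfloor$. Then $s/4\le L_\ell<s/2$.

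If $u<2L_1$, then $\sqrt{ds}\le2^{O(\ell)}\max(\lambda_1,s)$. If the maximum is $\lambda_1$, this forces $d\le2^{O(\ell)}$. In both cases $\sqrt{ds}\le2^{O(\ell)}s$, so Eq. (7) follows from $\Delta(k,d)\ge s$.

If $u\ge2L_1$, take the $2^{L_\ell}\le\sqrt k$ balls $B_g$ for which $g$ is constant on each $J\in\mathcal P$. A labeling $y$ outside these balls satisfies $\sum_{J\in\mathcal P}|y(J)|\le u$. Hence $S_n(y)\le u$ and $\nu_{\mathcal P}(y)\le u/\sqrt{nL_\ell}\le\theta$. By Lemma 5.3, $2\ell$ further deficient classes complete the cover. Since $2\ell\le s\le k/2$ and $\sqrt k\le k/2$, at most $k$ classes are used. By Eq. (1), $\Delta(k,d)\ge u/2$, which gives Eq. (7). ∎

### A.3 Proof Of The Exact Asymptotics

We use Kolmogorov's lower bound (Ledoux and Talagrand, 1991, Lemma 8.1) in the following form. For every $\varepsilon>0$ there are $t_0,c_0>0$ such that if $v\ne0$ and $t_0\le t\le c_0\|v\|_2/\|v\|_\infty$, then a uniform sign vector $g$ satisfies
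$$\mathbb P\big[\langle g,v\rangle>t\|v\|_2\big]\ge e^{-(1+\varepsilon)t^2/2}.\tag{8}$$

*Proof of Theorem 5.5.* The upper bound follows from Lemma 3.1. For the lower bound, fix $\varepsilon\in(0,1/4)$ and let $d$ be sufficiently large. Set $u:=\lfloor2(1-3\varepsilon)\sqrt{d\ln k}\rfloor$ and $\Lambda:=\ln d$. We choose the other parameters according to the size of $k$.

- If $\ln k>\Lambda^2$, let $n=L:=2d+u$ and $R:=1$.
- If $\ln k\le\Lambda^2$, let $L:=\lceil\Lambda^9\rceil$ and $R:=\Lambda^3$, and let $n$ be the largest multiple of $L$ that is at most $2d+u$.

In both cases, $n-2d=(1-o(1))u$, $R^2\ln k=o(L)$ and $L\ln(n+1)=o(k^\varepsilon)$. By Eq. (1), and since $\varepsilon$ is arbitrary, it suffices to cover $Q_n$ by $k$ deficient classes.

Partition $[n]$ into $L$ blocks of size $b:=n/L$, and write $\operatorname{avg}_J$ for the average over blocks. For a labeling $y$, let $x_J:=y(J)/\sqrt b$. Let $x'$ be obtained from $x$ by setting to zero the entries of magnitude larger than $R$. Call $y$ *spread* if $\|x\|_2^2\ge8L\ln k$ or $\|x'\|_2^2\ge(1-\varepsilon)L$.

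**Covering the spread labelings.** Let $g$ be constant on blocks, with independent uniform signs $g_J$. Since $n\ge2d$, we have $y\in B_g$ whenever
$$\sum_Jg_Jx_J>(1-3\varepsilon)\sqrt{2L\ln k}.$$
If $\|x\|_2^2\ge8L\ln k$, this threshold is less than $\|x\|_2/2$. By the Paley–Zygmund inequality and symmetry, the event then has probability at least $3/32$.

If $\|x'\|_2^2\ge(1-\varepsilon)L$, apply Eq. (8) to $v=x'$ with $t=(1-3\varepsilon)\sqrt{2\ln k/(1-\varepsilon)}$. This is allowed since $k\to\infty$ and $R^2\ln k=o(L)$. The entries removed from $x$ contribute an independent symmetric term, and $(1+\varepsilon)t^2/2\le(1-\varepsilon)\ln k$. Hence the event has probability at least $k^{\varepsilon-1}/2$.

It follows that $\lfloor k/2\rfloor$ independent balls all miss a given spread labeling with probability at most $\exp(-k^\varepsilon/5)$. This event depends only on $x$, which takes at most $(n+1)^L$ values. By a union bound, some $\lfloor k/2\rfloor$ balls cover all the spread labelings. If $\ln k>\Lambda^2$, every labeling is spread and we are done. Assume from now on that $\ln k\le\Lambda^2$.

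**The other labelings have a light tail.** Let $N$ be a standard Gaussian variable, and denote $[t]_+:=\max(t,0)$ and $\gamma(z):=\mathbb E[N-z]_+$. Then $\int_0^\infty\gamma(z)\,dz=1/4$. Choose a finite grid $\mathcal Z=\{\delta,2\delta,\dots,|\mathcal Z|\delta\}$ and $\eta>0$, depending only on $\varepsilon$, such that
$$4\delta\sum_{z\in\mathcal Z}(\gamma(z)-2\eta)>1-\varepsilon.$$
Suppose that $y$ is not spread. Then $\operatorname{avg}_J|x_J|\le3\Lambda$, and $\operatorname{avg}_J|x_J-x'_J|\le8\ln k/R\le\eta$. We claim that for some $z\in\mathcal Z$ and some choice of sign,
$$\operatorname{avg}_J[\pm x_J-z]_+\le\gamma(z)-\eta.$$
Otherwise, the corresponding averages for $x'$ are all at least $\gamma(z)-2\eta$. They are non-increasing in $z$, so
$$\frac{\|x'\|_2^2}L=2\int_0^\infty\operatorname{avg}_J\big([x'_J-z]_++[-x'_J-z]_+\big)\,dz\ge4\delta\sum_{z\in\mathcal Z}(\gamma(z)-2\eta)>1-\varepsilon.$$
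This contradicts the assumption on $y$, and proves the claim.

Two balls cover the labelings with $|S_n(y)|>u$. Every remaining labeling, or its negation, lies for some $z\in\mathcal Z$ in
$$D:=\{y\mid S_n(y)\le u,\ \ \operatorname{avg}_J|x_J|\le3\Lambda,\ \ \operatorname{avg}_J[-x_J-z]_+\le\gamma(z)-\eta\}.$$
We fix $z$ and cover $D$ by $q+1$ deficient classes, where $q:=\lceil\Lambda^6\rceil$. This suffices, since $2+2|\mathcal Z|(q+1)\le k/2$.

**Random tests.** Fix $A$ with $\mathbb E[|N|-A]_+\le\eta/4$, and let $\psi_A$ denote truncation to $[-A,A]$. For $h\in Q_n$, let $\langle h,y\rangle_J:=\sum_{i\in J}h_iy_i$, and define
$$F_h(y):=\operatorname{avg}_J\psi_A\big(\langle h,y\rangle_J/\sqrt b\big).$$
Then
$$|F_h(y)-F_h(y')|\le\frac1{L\sqrt b}\sum_J|\langle h,y-y'\rangle_J|\le\frac{\|y-y'\|_1}{L\sqrt b}.\tag{9}$$

Define $\varphi(a):=\psi_A(a)$ for $a\ge-z$, and $\varphi(a):=\psi_A(-a)-2z$ for $a<-z$. This function is bounded and has at most one discontinuity. It differs from $a+2[-a-z]_+$ by at most $[|a|-A]_+$, so $\mathbb E\varphi(N)\ge2\gamma(z)-\eta/4$. Call $h$ *typical for* $\chi\in Q_n$ if
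$$\operatorname{avg}_J\varphi\big(\langle h,\chi\rangle_J/\sqrt b\big)\ge2\gamma(z)-\eta/2.$$
For a uniform $h$, the terms of this average are i.i.d., with a law that does not depend on $\chi$. Since $b,L\to\infty$, the central limit theorem and Chebyshev's inequality show that $h$ is typical for $\chi$ with probability at least $3/4$.

Draw lists $C_1,\dots,C_q$, each of $n$ independent uniform vectors from $Q_n$. With probability $1-o(1)$, they have both of the following properties.

1. For every $\chi\in Q_n$, each list contains a vector that is typical for $\chi$.
2. For every choice of $h_p\in C_p$, $p\in[q]$, and every choice of signs, the vector $\sum_p\pm h_p$ has at most $q$ entries of magnitude larger than $q/\Lambda^2$.

Indeed, the first property fails with probability at most $q2^n4^{-n}$. For the second, there are $(2n)^q$ choices. For each choice the entries are independent, and by Hoeffding's inequality each is too large with probability at most $2e^{-\Lambda^2/2}$. The failure probability is thus at most $(4n^2e^{-\Lambda^2/2})^q$.

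Fix such lists. For $p\in[q]$, define
$$D_p:=\{y\in D\mid F_h(y)\le\eta\text{ for all }h\in C_p\},$$
and let $D_0:=D\setminus(D_1\cup\dots\cup D_q)$. Let $T$ be large. We show that none of these classes shatters $T$. We use the fact that $u/(L\sqrt b)=O(\sqrt{\ln k/L})=o(1)$.

**The classes $D_p$ for $p\ge1$.** Let $h\in C_p$ be typical for $\chi$, and denote $a_J:=\langle h,\chi\rangle_J/\sqrt b$. Set $\sigma_J:=-1$ if $a_J<-z$, and $\sigma_J:=1$ otherwise. Let $\beta$ be the fraction of blocks with $\sigma_J=-1$. Then
$$F_h(\sigma\chi)=\operatorname{avg}_J\varphi(a_J)+2z\beta\ge2\gamma(z)+2z\beta-\eta/2.$$
Suppose that $y\in D$ agrees with $\sigma$ on $T$. Using Eq. (3) and $-x_J\le z+[-x_J-z]_+$,
$$\frac{\|y-\sigma\chi\|_1}{L\sqrt b}\le\frac{u+S_n(y)}{L\sqrt b}+\frac2L\sum_{J:\sigma_J=-1}(-x_J)\le2z\beta+2\gamma(z)-2\eta+o(1).$$
By Eq. (9), $F_h(y)\ge3\eta/2-o(1)>\eta$. Hence $y\notin D_p$.

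**The class $D_0$.** By Eq. (4), there is $\sigma$ such that
$$F_h(\sigma\chi)\le A\sqrt{2\ln(qn)/L}=o(1)$$
for every $h$ in every list. Suppose that $y\in D_0$ agrees with $\sigma$ on $T$, and let $v:=y-\sigma\chi$. By Eq. (3), $\|v\|_1\le4\Lambda L\sqrt b$. For each $p\in[q]$, choose $h_p\in C_p$ with $F_{h_p}(y)>\eta$.

For each block $J$, apply the second property with the signs of the numbers $\langle h_p,v\rangle_J$. Since $\|v\|_\infty\le2$, this gives
$$\frac1q\sum_p|\langle h_p,v\rangle_J|\le\frac{\|v\|_J}{\Lambda^2}+2q.$$
Summing over the blocks and using Eq. (9),
$$\eta<\frac1q\sum_pF_{h_p}(y)\le o(1)+\frac4\Lambda+\frac{2q}{\sqrt b}=o(1),$$
which is a contradiction for large $d$.

All the estimates above are uniform in $T$ and $y$. Therefore, $D_0,\dots,D_q$ are deficient, which completes the proof. ∎
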